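# Sharp thresholds for generic uniqueness of the decomposition into multilinear rank-$(M_r,N_r,\cdot)$ terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domanov, Vervliet, Evert, and De Lathauwer proved that a sum of generic multilinear rank-$(M_r,N_r,\cdot)$ terms has a unique decomposition if both factor matrices have full column rank and the number $K$ of slices is large enough. We remove one of the two rank assumptions and locate the threshold for uniqueness. For arbitrary block sizes we give an explicit integer $K_0$ such that there are infinitely many decompositions if $K<K_0$ and exactly one if $K>K_0$. Both uniqueness and nonuniqueness occur at $K=K_0$. We obtain the same kind of threshold for the second dimension of the tensor when the blocks have equal sizes or satisfy $M_r\le N_r$. When both factor matrices have full column rank, we give a necessary and sufficient condition.

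**Key words.** multilinear algebra, block term decomposition, generic uniqueness, Kronecker modules

**AMS subject classifications.** 15A23, 15A69, 16G20

## 1. Introduction

A tensor decomposition identifies the components of a data set only if it is unique. The block term decomposition [7] allows components of low multilinear (ML) rank, and so it is more flexible than the canonical polyadic decomposition (CPD). Much less is known about its uniqueness.

For ML rank-$(M_r,N_r,\cdot)$ terms of arbitrary sizes, uniqueness was established in [9] for $I\times J\times K$ tensors with $I\ge\sum M_r$ and $J\ge\sum N_r$. Under these conditions, extra slices never compensate for a small second dimension. We show that they do compensate, and determine by how much. For square blocks, for example, $J$ need only exceed the largest block size by about $\sum N_r/(K-1)$.

Our main result is Theorem 2.1, which covers all block sizes. Theorems 2.2 to 2.4 refine it at the one value of $K$ that it leaves undecided.

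### 1.1. Terminology and problem statement

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We identify a tensor $\mathcal T\in\mathbb F^{I\times J\times K}$ with the tuple $(\mathbf T_k)$ of its frontal slices. We consider decompositions into $R\ge2$ terms,

$$\mathbf T_k=\sum_{r=1}^R\mathbf A_r\mathbf D_{r,k}\mathbf B_r^{\mathrm T},\qquad \mathbf A_r\in\mathbb F^{I\times M_r},\quad \mathbf B_r\in\mathbb F^{J\times N_r},\quad \mathcal D_r\in\mathbb F^{M_r\times N_r\times K}.\tag{1.1}$$

Put $\mathbf A=[\mathbf A_1\ \dots\ \mathbf A_R]$, $\mathbf B=[\mathbf B_1\ \dots\ \mathbf B_R]$, and $\bar M=\sum M_r$. We assume throughout that

$$I\ge\bar M,\qquad J\ge N_r,\qquad M_r\le KN_r,\qquad N_r\le KM_r .$$

The last three inequalities only ensure that terms of ML rank $(M_r,N_r,\cdot)$ exist. Transposing the slices gives the corresponding results for $J\ge\sum N_r$.

Two decompositions are the same if their terms agree up to order. No rank condition is imposed on a competing decomposition. A property is *generic* if it holds outside a proper algebraic subset of the parameters, and hence with probability one. Unless stated otherwise, $\mathcal T$ is given by (1.1) with generic $\mathbf A_r,\mathbf B_r,\mathcal D_r$.

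### 1.2. Previous results

Theorem 2.1 of [9] states the following. Suppose that $\mathbf A$ and $\mathbf B$ have full column rank and that the system

$$\mathbf X\mathbf D_k=\mathbf D_k\mathbf Y,\qquad \mathbf D_k=\operatorname{blockdiag}(\mathbf D_{1,k},\dots,\mathbf D_{R,k}),\qquad k=1,\dots,K,\tag{1.2}$$

has an $R$-dimensional solution space. Then (1.1) is unique and can be computed by a coupled simultaneous eigenvalue decomposition (CS-EVD). By [9, Theorem 2.3], these hypotheses hold generically if

$$I\ge\bar M,\qquad J\ge\sum N_r,\qquad K\ge\max\Big(\max_r\Big\lceil\frac{M_r}{N_r}\Big\rceil+\max_r\Big\lceil\frac{N_r}{M_r}\Big\rceil,\ 3\Big).\tag{1.3}$$

For $J<\sum N_r$, the closest results concern blocks with a single row or column. With $I\ge\bar M$, generic uniqueness is known in the following cases.

1. $M_r=N_r=1$ and $R\le(J-1)(K-1)$; see [15, 5, 3].
2. $M_r=1$, $N_r=N$, and $R\le(J-N)(K-N)$; see [8, Theorem 2.16].
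3. $N_r=1$, $\bar M\le(J-1)(K-1)$, and $K\ge M_r+M_s$ for $r\ne s$; see [8, Theorem 2.17], with the modes permuted.

Sufficient conditions for the number of decompositions to be finite can also be obtained from the theory of joins of varieties [16, 2].

Our proofs borrow several ideas. The comparison of tangent spaces follows [5], and the deduction of uniqueness from finiteness for a slightly harder problem is in the spirit of [4]. As in [9], the terms are read off from the idempotents of a matrix algebra. We use reflection functors [1], which were applied to sums of Kronecker products of generic matrices in [10]. The covering by cyclic intervals in Lemma 4.3 was suggested by [11], and the dimension count in section 5 is of the kind used in [14].

## 2. Uniqueness results

THEOREM 2.1. *Let the block sizes be arbitrary, let $J>\max N_r$, and put*

$$K_0=\max_{r\ne s}\left\lceil\frac{N_r}{M_r}+\max\left(\frac{M_s}{N_s},\ \frac{\bar M-M_r}{J-N_r}\right)\right\rceil .$$

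*If $K<K_0$, then $\mathcal T$ has infinitely many decompositions. If $K>K_0$, then its decomposition is unique.*

The proof is given in section 5. With $\lambda_r=K-N_r/M_r$, the inequality $K\ge K_0$ is equivalent to the two conditions

$$M_s\le\lambda_rN_s\qquad\text{for all } r\ne s,\tag{2.1}$$

$$\bar M-M_r\le\lambda_r(J-N_r)\qquad\text{for all } r.\tag{2.2}$$

Lemma 4.5 shows that both are necessary for finiteness. In particular, there are infinitely many decompositions if $J=\max N_r$.

Condition (2.1) implies

$$M_r/N_r+N_r/M_r\le K\qquad\text{for all }r.\tag{2.3}$$

To see this, take any $s\ne r$. Apply (2.1) as written if $M_r/N_r\le M_s/N_s$, and with $r$ and $s$ interchanged otherwise. In particular, (2.1) forces $K\ge2$ and $\lambda_r>0$.

When $\mathbf B$ also has full column rank, every value of $K$ can be decided.

THEOREM 2.2. *Let $J\ge\sum N_r$. The decomposition is generically unique if and only if (2.1) holds and either $K\ge3$ or all blocks are $1\times1$. In that case it can be computed by CS-EVD.*

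The proof is given in section 4. Sufficiency follows quickly by combining [9] with [6]. The theorem shows that, in the setting of [9], the algorithm of that paper applies whenever the decomposition is generically unique.

For fixed $K$, we have the following threshold in $J$. Its hypothesis holds, for instance, if all blocks have the same size or if $M_r\le N_r$ for all $r$.

THEOREM 2.3. *Let $K\ge3$ and let (2.1) hold. Suppose that each $r$ satisfies $M_r\le N_r$ or $M_r/N_r=\max_sM_s/N_s$. Put*

$$J_0=\max_r\left(N_r+\left\lceil\frac{M_r(\bar M-M_r)}{KM_r-N_r}\right\rceil\right).$$

*Then $\mathcal T$ has infinitely many decompositions if $J<J_0$, finitely many if $J=J_0$, and exactly one if $J>J_0$.*

The proof is given in section 4. The next theorem often gives uniqueness at the thresholds themselves.

THEOREM 2.4. *Let the block sizes be arbitrary, let $K\ge3$, and put $\rho_r=\min(\lambda_r,K-1)$. The decomposition of $\mathcal T$ is unique if*

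$$M_s+1\le\rho_rN_s\quad\text{and}\quad\bar M-M_r+1\le\rho_r(J-N_r)\qquad\text{for all }r\ne s.$$

The proof is given in section 5. For $K\ge3$, this theorem contains items 1 and 2 of subsection 1.2. Specializing Theorems 2.3 and 2.4 gives two corollaries.

COROLLARY 2.5. *Let $M_r=N_r$ for all $r$, let $N=\max N_r$, and let $K\ge3$. The decomposition is unique if*

$$\textstyle\sum N_r-N<(K-1)(J-N).$$

*There are finitely many decompositions if the two sides are equal, and infinitely many if the left-hand side is larger.*

COROLLARY 2.6. *Let all blocks be $M\times N$, let $K\ge3$, and let $M^2+N^2\le KMN$. The number of decompositions is finite if and only if $(R-1)M^2\le(KM-N)(J-N)$. It equals one if $(R-1)M^2\le(KM-N)(J-N-1)$.*

## 3. Examples

In each row of the table, Theorem 2.4 gives uniqueness for the values of $J$ in the last column, and (2.2) fails for all smaller values. The last row uses the sizes of [9, subsection 3.2].

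| Blocks | $K$ | Required by (1.3) | Necessary and sufficient |
|---|---|---|---|
| 20 blocks of size $2\times3$ | 10 | $J\ge60$ | $J\ge8$ |
| 10 blocks of size $3\times2$ | 5 | $J\ge20$ | $J\ge9$ |
| square blocks of sizes $1,\dots,10$ | 8 | $J\ge55$ | $J\ge17$ |
| $(M_r)=(2,4,3,5,3,1,1)$, $(N_r)=(3,2,3,2,1,1,1)$ | 50 | $J\ge13$ | $J\ge4$ |

For one $2\times3$ block and one $3\times2$ block with $I=J=5$, condition (1.3) requires four slices. By Theorem 2.2, three are necessary and sufficient.

The strict inequalities for uniqueness in Theorems 2.1 and 2.3 cannot be made weak. Take rank-1 terms and $J=K=3$. Then $K_0=J_0=3$ for both $R=4$ and $R=5$. For $R=4$ the decomposition is unique by Theorem 2.4. For $R=5$ it is not, by the classical fact that the span of five generic rank-1 matrices of size $3\times3$ contains a sixth one.

## 4. Proofs of Theorems 2.2 and 2.3

We work over $\mathbb C$ unless stated otherwise. Generic finiteness and uniqueness over $\mathbb C$ imply the same properties over $\mathbb R$.

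For $\mathcal D\in\mathbb C^{M\times N\times K}$ and $\mathcal Q\in\mathbb C^{P\times L\times K}$, define the linear map

$$\Phi_{\mathcal D,\mathcal Q}:\mathbb C^{M\times P}\times\mathbb C^{N\times L}\to\mathbb C^{M\times L\times K},\qquad(\mathbf X,\mathbf Y)\mapsto(\mathbf X\mathbf Q_k-\mathbf D_k\mathbf Y)_k ,$$

and denote its kernel by $\operatorname{Hom}(\mathcal D,\mathcal Q)$. Write $\lambda=K-N/M$. Counting unknowns and equations gives

$$\operatorname{Hom}(\mathcal D,\mathcal Q)=0\quad\Longrightarrow\quad P\le\lambda L.\tag{4.1}$$

The rank of $\Phi_{\mathcal D,\mathcal Q}$ is invariant under changes of basis in the first two modes. Injectivity is an open condition, so on an irreducible family it suffices to check it at one point.

For $K\ge3$, call a pair $(M,N)$ of positive integers *regular* if $M^2+N^2\le KMN$. By (2.3), all block sizes are regular when (2.1) holds. The first lemma collects known facts.

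LEMMA 4.1. *Let $(M,N)$ be regular and let $\mathcal D$ be generic.*

1. *$\operatorname{Hom}(\mathcal D,\mathcal D)$ is spanned by $(\mathbf I_M,\mathbf I_N)$. Moreover, $\mathcal D$ is stable. In particular, if spaces of row vectors satisfy $U\mathbf D_k\subseteq V$ for all $k$ and $0<\dim U<M$, then $\dim V>(N/M)\dim U$.*
2. *For generic $\mathcal Q\in\mathbb C^{P\times L\times K}$, the map $\Phi_{\mathcal D,\mathcal Q}$ is injective if $P\le\lambda L$ and surjective if $P\ge\lambda L$.*

Statement 1 says that regular pairs are Schur roots of the Kronecker quiver with $K$ arrows; see [12, 13]. Statement 2 is [6, Theorem 1.7], since the kernel and cokernel of $\Phi$ are the groups $\operatorname{Hom}$ and $\operatorname{Ext}^1$ of quiver representations.

We need the injectivity in statement 2 for structured $\mathcal Q$. Given pairs $(M_s,N_s)$ with $\sum M_s\le P$, divide the first rows of a $P\times L\times K$ tensor into consecutive groups of $M_s$ rows. The remaining rows are called *free*. Let $\mathfrak F(P,L)$ be the set of tensors in which, for each $s$, the $KM_s$ row vectors of group $s$ span a space of dimension at most $N_s$. This is a product of determinantal varieties and a linear space, so it is irreducible.

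Group $s$ of $\mathcal Q\in\mathfrak F(P,L)$ has slices of the form $\mathbf D_{s,k}\mathbf B_s^{\mathrm T}$. Suppose that $\mathbf B_s$ has full column rank, and let the columns of $\mathbf C_s$ be a basis of $\operatorname{Null}(\mathbf B_s^{\mathrm T})$. Let $\mathcal Q^{(s)}$ be obtained by deleting group $s$ and multiplying every slice on the right by $\mathbf C_s$. For fixed $\mathbf B_s,\mathbf C_s$ and generic remaining parameters, $\mathcal Q^{(s)}$ is independent of $\mathcal D_s$ and is generic in the family $\mathfrak F(P-M_s,L-N_s)$ formed with the other groups.

LEMMA 4.2. *Consider the map from $\mathbf A\in\mathbb C^{P\times P}$, the factors $\mathcal D_s,\mathbf B_s$, and the free rows to $(\mathbf A\mathbf Q_k)_k$. At $\mathbf A=\mathbf I_P$, the image of its differential consists of all tensors whose $s$th group lies, for each $s$, in*

$$W_s=\{(\mathbf X\mathbf Q_k+\mathbf E_k\mathbf B_s^{\mathrm T}+\mathbf D_{s,k}\mathbf Y)_k:\ \mathbf X,\mathbf E_1,\dots,\mathbf E_K,\mathbf Y\text{ arbitrary}\}.$$

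*If $\mathbf B_s$ has full column rank, then $(\mathbf Z_k)\in W_s$ if and only if $(\mathbf Z_k\mathbf C_s)$ is in the range of $\Phi_{\mathcal D_s,\mathcal Q^{(s)}}$.*

*Proof.* The first assertion is the product rule. For the second, right multiplication by $\mathbf C_s$ is surjective, has kernel $\{\mathbf E\mathbf B_s^{\mathrm T}\}$, and annihilates group $s$ of $\mathcal Q$. ∎

The next lemma is the main step.

LEMMA 4.3. *Let $(M,N)$ be regular with $M\le N$. Suppose that $M_s\le\lambda N_s$ for all $s$ and $P\le\lambda L$. Then $\operatorname{Hom}(\mathcal D,\mathcal Q)=0$ for generic $\mathcal D$ and generic $\mathcal Q\in\mathfrak F(P,L)$.*

*Proof.* Put $n=KM-N=\lambda M>0$. Call $\mathcal G\in\mathbb C^{n\times M\times K}$ a *complement* of $\mathcal D$ if the columns of the stacked matrix $[\mathbf D_1^{\mathrm T}\ \dots\ \mathbf D_K^{\mathrm T}]^{\mathrm T}$ form a basis of the null space of $[\mathbf G_1\ \dots\ \mathbf G_K]$. Whenever the latter matrix has full row rank, $\mathcal G$ is a complement of some $\mathcal D$. Every $(\mathbf X,\mathbf Y)\in\operatorname{Hom}(\mathcal D,\mathcal Q)$ then satisfies

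$$\sum_k\mathbf G_k\mathbf X\mathbf Q_k=\mathbf O,\tag{4.2}$$

and $\mathbf X=\mathbf O$ implies $\mathbf Y=\mathbf O$. So it suffices to find $\mathcal G$ and $\mathcal Q\in\mathfrak F(P,L)$ for which (4.2) forces $\mathbf X=\mathbf O$. Full row rank can be obtained afterwards by perturbing $\mathcal G$.

*Case $N\le(K-1)M$.* Here $M\le n\le(K-1)M$, and the hypotheses read $M_sM\le N_sn$ and $PM\le Ln$.

Choose $\mathbf b_0,\dots,\mathbf b_{P-1}\in\mathbb C^L$ generically, subject to the vectors of group $s$ spanning at most $N_s$ dimensions. Any selection of at most $L$ of these vectors, with at most $N_s$ from each group $s$, is linearly independent. Indeed, this is an open condition, and it holds when the selected vectors are distinct unit vectors and the others are zero.

Let $\theta_t\in\{0,\dots,n-1\}$ be the residue of $tM$ modulo $n$. Let $\mathbf e_p$ denote the unit vectors of $\mathbb C^n$, with indices taken modulo $n$. For $0\le i<M$ and $1\le k\le K$, write $p=(k-1)M+i$. For $\varepsilon\ne0$, define

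$$\text{column $i$ of }\mathbf G_k=\varepsilon^{(2p-M+1)^2}\mathbf e_p,\qquad\text{row $t$ of }\mathbf Q_k=\varepsilon^{-8\theta_tM(k-1)}\mathbf b_t^{\mathrm T}.$$

Then $\mathcal Q\in\mathfrak F(P,L)$. The left-hand side of (4.2) is $\sum_{i,t}x_{it}\mathbf g_{it}\mathbf b_t^{\mathrm T}$. Completing the square shows that $\mathbf g_{it}$ is a power of $\varepsilon$ times

$$\sum_{k=1}^K\varepsilon^{(2p-2\theta_t-M+1)^2}\mathbf e_p .$$

The interval $[\theta_t,\theta_t+M-1]$ lies in $[0,KM-1]$, because $n+M\le KM$. Hence exactly one index $p$ in this sum belongs to the interval. Its exponent is at most $(M-1)^2$, while all other exponents are at least $(M+1)^2$. After rescaling and reordering, the matrices $\mathbf g_{it}\mathbf b_t^{\mathrm T}$ therefore converge, as $\varepsilon\to0$, to

$$\mathbf e_q\mathbf b_{\lfloor q/M\rfloor}^{\mathrm T},\qquad q=0,\dots,PM-1.\tag{4.3}$$

Fix a residue class modulo $n$. It contains at most $L$ of these values of $q$, and at most $N_s$ of the $M_sM$ consecutive values that belong to group $s$. Since $n\ge M$, the corresponding indices $\lfloor q/M\rfloor$ are distinct. The corresponding vectors $\mathbf b_t$ are thus independent, and so the matrices (4.3) are independent. The same holds for the matrices $\mathbf g_{it}\mathbf b_t^{\mathrm T}$ when $\varepsilon$ is small.

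*Case $N>(K-1)M$.* We use induction on $M+N$. Here $n<M$. The pair $(n,M)$ is regular, because $n^2+M^2-KnM=M^2+N^2-KMN$. Its value of $\lambda$ is $\lambda'=K-1/\lambda$, and for all $a,b$,

$$a\le\lambda b\iff Ka-b\le\lambda'a.\tag{4.4}$$

Regularity gives $\lambda\ge M/N\ge1/K$. We may therefore replace $N_s$ by $\min(N_s,KM_s)$, which preserves both the family and the hypotheses. For the same reason, $L_0=\sum N_s+K(P-\sum M_s)$ satisfies $P\le\lambda L_0$. Since zero columns can be appended to $\mathcal Q$, we may assume that $L\le L_0$. This says that $KP-L\ge\sum(KM_s-N_s)$.

Let $\mathcal H$ be generic in the family $\mathfrak F(KP-L,P)$ formed with the pairs $(KM_s-N_s,M_s)$, omitting empty groups. By (4.4) and induction, $\operatorname{Hom}(\mathcal G,\mathcal H)=0$ for generic $\mathcal G\in\mathbb C^{n\times M\times K}$. Since $\sum M_s\le P$, the row spaces of the groups of $\mathcal H$ are independent. After a change of basis, group $s$ of $\mathcal H$ is therefore supported on the $s$th group of $M_s$ columns.

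The matrix $[\mathbf H_1\ \dots\ \mathbf H_K]$ has full row rank, since a left null vector would give a nonzero element of $\operatorname{Hom}(\mathcal G,\mathcal H)$. Hence $\mathcal H$ is a complement of some $\mathcal Q\in\mathbb C^{P\times L\times K}$. Group $s$ of $\mathcal H$ gives $KM_s-N_s$ independent linear relations among the $KM_s$ vectors of group $s$ of $\mathcal Q$. Thus $\mathcal Q\in\mathfrak F(P,L)$.

If (4.2) holds, then $[\mathbf G_1\mathbf X\ \dots\ \mathbf G_K\mathbf X]=\mathbf X'[\mathbf H_1\ \dots\ \mathbf H_K]$ for some $\mathbf X'$. Then $(\mathbf X',\mathbf X)\in\operatorname{Hom}(\mathcal G,\mathcal H)$, so $\mathbf X=\mathbf O$. ∎

LEMMA 4.4. *Lemma 4.3 holds without the assumption $M\le N$ if all pairs $(M_s,N_s)$ are regular and satisfy $M_s/N_s\le M/N$.*

*Proof.* Note that $\lambda_s=K-N_s/M_s\le\lambda$. Both steps below use induction on the number of groups. A group with $N_s\ge L$ is unconstrained and can be counted among the free rows, so in each step we may assume $N_s<L$.

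1\. We first claim that, if $P-M_s\ge\lambda(L-N_s)$ for all $s$, then the tensors $(\mathbf A\mathbf Q_k)$ with $\mathbf A$ nonsingular and $\mathcal Q\in\mathfrak F(P,L)$ are dense in $\mathbb C^{P\times L\times K}$. This claim does not assume $P\le\lambda L$.

The claim is trivial if there are no groups. Otherwise, for $t\ne s$, the bound $M_t\le\lambda N_t$ gives

$$P-M_s-M_t\ge\lambda(L-N_s-N_t).$$

By induction, $\mathcal Q^{(s)}$ is a generic tensor up to a change of basis. Since $P-M_s\ge\lambda_s(L-N_s)$, Lemma 4.1 shows that $\Phi_{\mathcal D_s,\mathcal Q^{(s)}}$ is surjective for every $s$. The differential in Lemma 4.2 is then surjective, which proves the claim.

2\. If the hypothesis of the claim holds, the lemma follows from Lemma 4.1. Otherwise $P-M_s<\lambda(L-N_s)$ for some $s$. Up to the order of the rows, take $\mathbf Q_k=\operatorname{blockdiag}(\mathbf D_{s,k},\mathbf Q'_k)$, where $\mathcal D_s$ is generic and $\mathcal Q'$ is generic in the family $\mathfrak F(P-M_s,L-N_s)$ of the other groups. Then

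$$\operatorname{Hom}(\mathcal D,\mathcal Q)=\operatorname{Hom}(\mathcal D,\mathcal D_s)\oplus\operatorname{Hom}(\mathcal D,\mathcal Q').$$

The first summand vanishes by Lemma 4.1, and the second by induction. ∎

We now return to (1.1). Let $\mathcal T^c\in\mathfrak F(\bar M,J)$ be the tensor whose $r$th group has slices $\mathbf D_{r,k}\mathbf B_r^{\mathrm T}$, so that $\mathbf T_k=\mathbf A\mathbf T_k^c$. We write $\mathcal T^{(r)}$ for $(\mathcal T^c)^{(r)}$.

For $I=\bar M$, the possible $r$th terms form an irreducible variety $S_r$ of dimension

$$KM_rN_r+M_r(\bar M-M_r)+N_r(J-N_r).$$

It is smooth at the terms of ML rank exactly $(M_r,N_r,\cdot)$. Let $\sigma$ be the summation map on $S=\prod S_r$. By Lemma 4.2, $\dim W_r=KM_rN_r+\operatorname{rank}\Phi_{\mathcal D_r,\mathcal T^{(r)}}$. Hence, at a generic point,

$$\dim\ker d\sigma=\sum_r\dim\operatorname{Hom}(\mathcal D_r,\mathcal T^{(r)}).\tag{4.5}$$

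This computation is also valid over $\mathbb R$.

LEMMA 4.5. *If (2.1) or (2.2) fails, then $\mathcal T$ has infinitely many decompositions over $\mathbb F$.*

*Proof.* Distinct decompositions of $\mathcal T^c$ give distinct decompositions of $\mathcal T$, so let $I=\bar M$. If (2.2) fails, then (4.5) is positive by (4.1).

If (2.1) fails, then (4.1) gives a nonzero $(\mathbf X,\mathbf Y)\in\operatorname{Hom}(\mathcal D_r,\mathcal D_s)$ with $r\ne s$. Here $\mathbf X\ne\mathbf O$, because $\mathcal D_r$ has mode-2 rank $N_r$. Padding $\mathbf X$ with zeros and replacing $\mathbf Y$ by $\mathbf Y\mathbf B_s^{\mathrm T}\mathbf C_r$ gives a nonzero element of $\operatorname{Hom}(\mathcal D_r,\mathcal T^{(r)})$. So (4.5) is again positive.

Near a generic point $d\sigma$ has constant rank. The fiber of $\sigma$ through that point therefore contains a curve. ∎

For a decomposition with square nonsingular $\mathbf A$, define the projectors

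$$\boldsymbol\Pi_r=\mathbf A\operatorname{blockdiag}(\mathbf O,\dots,\mathbf I_{M_r},\dots,\mathbf O)\mathbf A^{-1}.$$

They determine the decomposition, since the $r$th term is $(\boldsymbol\Pi_r\mathbf T_k)_k$.

LEMMA 4.6. *Suppose that, generically, $\operatorname{Hom}(\mathcal D_r,\mathcal T^{(r)})=0$ for all $r$.*

1. *The decompositions of $\mathcal T$ correspond bijectively to those of $\mathcal T^c$, so we may assume $I=\bar M$.*
2. *Let $\Omega\subseteq S$ be a fixed nonempty Zariski open set. A generic $\mathcal T$ has finitely many decompositions. All of them lie in $\Omega$, and $d\sigma$ has the same range $W$ at each of them.*
3. *The projectors of every decomposition belong to the algebra*
$$\mathfrak A=\{\mathbf X:\ (\mathbf X\mathbf Z_k)\in W\text{ for all }(\mathbf Z_k)\in W\}.$$
*In a basis in which $\mathbf A=\mathbf I$, the blocks of any $\mathbf X\in\mathfrak A$ satisfy $\mathbf X_{rs}W_s\subseteq W_r$.*

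*Proof.* 1. Suppose that $\mathbf u^{\mathrm T}\mathbf T_k^c=\mathbf 0$ for all $k$. The part of $\mathbf u$ outside group $r$ annihilates every slice of $\mathcal T^{(r)}$, so it vanishes by the hypothesis. Since $R\ge2$, we get $\mathbf u=\mathbf 0$. Thus $\mathcal T$ has mode-1 rank $\bar M$, and the first factor matrix of any decomposition has the same column space as $\mathbf A$.

2\. By (4.5), the closure $\Sigma$ of $\sigma(S)$ has the same dimension as $S$, so generic fibers are finite. Shrink $\Omega$ so that, on $\Omega$, the terms have exact ML ranks, $\mathbf A$ is nonsingular, and $d\sigma$ is injective. The set $\sigma(S\setminus\Omega)$ has smaller dimension than $\Sigma$. A generic $\mathcal T$ is a smooth point of $\Sigma$ outside this set. At each of its decompositions, the range of $d\sigma$ is then the tangent space of $\Sigma$ at $\mathcal T$.

3\. This follows from the direct sum $W=\bigoplus W_r$ of Lemma 4.2, applied to each decomposition in its own basis. ∎

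*Proof of Theorem 2.2.* Assume (2.1). The solution space of (1.2) is $\bigoplus_{r,s}\operatorname{Hom}(\mathcal D_r,\mathcal D_s)$. If $K\ge3$, it has dimension $R$ by Lemma 4.1. If $K=2$ and all blocks are $1\times1$, it has dimension $R$ because the vectors $\mathcal D_r\in\mathbb F^2$ are pairwise nonproportional. In both cases [9, Theorem 2.1] applies.

Conversely, (2.1) is necessary by Lemma 4.5, and it forces $K\ge2$. If $K=2$, then (2.3) gives $M_r=N_r$ for all $r$. Suppose that, say, $N_1\ge2$. On a set of parameters of positive measure, all pencils $(\mathbf D_{r,1},\mathbf D_{r,2})$ are diagonalizable over $\mathbb F$. The $r$th term is then a sum of $N_r$ rank-1 tensors, and the mode-1 vectors of all these summands are independent. Exchanging one summand of the first term with one of the second gives a different decomposition. ∎

*Proof of Theorem 2.3.* Condition (2.2) is equivalent to $J\ge J_0$, so Lemma 4.5 covers $J<J_0$. For $J\ge J_0$, Lemma 4.3 or Lemma 4.4 gives $\operatorname{Hom}(\mathcal D_r,\mathcal T^{(r)})=0$ for each $r$. Finiteness follows from Lemma 4.6.

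Let $J>J_0$. The same lemmas, with $L=J-N_r-1$, show that this space is still zero after the last column of each slice of $\mathcal T^{(r)}$ is deleted. By Lemma 4.6, we may assume that every decomposition of $\mathcal T$ has this property for a suitable choice of the $\mathbf C_r$. By Lemmas 4.1 and 4.6, we may also assume that every decomposition has $\operatorname{Hom}(\mathcal D_r,\mathcal D_s)=0$ for $r\ne s$ and $\dim\operatorname{Hom}(\mathcal D_r,\mathcal D_r)=1$.

Take any decomposition, choose a basis in which $\mathbf A=\mathbf I$, and let $\mathbf X\in\mathfrak A$. Fix $r$ and $s$, possibly equal, and let $\mathbf e$ be the last unit vector of $\mathbb C^{J-N_r}$. Given $\mathbf y\in\mathbb C^{N_s}$, choose $\mathbf Y$ with $\mathbf Y\mathbf C_r=\mathbf y\mathbf e^{\mathrm T}$. Since $(\mathbf D_{s,k}\mathbf Y)\in W_s$ and $\mathbf X_{rs}W_s\subseteq W_r$, Lemma 4.2 gives $\mathbf X'$ and $\mathbf Y'$ with

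$$\mathbf X'\mathbf T_k^{(r)}-\mathbf D_{r,k}\mathbf Y'=\mathbf X_{rs}\mathbf D_{s,k}\,\mathbf y\mathbf e^{\mathrm T},\qquad k=1,\dots,K.$$

Deleting the last column makes the right-hand side zero, so $\mathbf X'=\mathbf O$. The last column then gives $\mathbf X_{rs}\mathbf D_{s,k}\mathbf y=-\mathbf D_{r,k}\mathbf Y'\mathbf e$ for all $k$. Letting $\mathbf y$ run through a basis, we obtain $\mathbf Y''$ with $(\mathbf X_{rs},\mathbf Y'')\in\operatorname{Hom}(\mathcal D_r,\mathcal D_s)$.

Hence $\mathbf X_{rs}=\mathbf O$ for $r\ne s$, and each $\mathbf X_{rr}$ is a multiple of the identity. So $\mathfrak A$ is spanned by $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_R$, and these are exactly its primitive idempotents. Since $\mathfrak A$ depends only on $\mathcal T$, all decompositions have the same projectors, and therefore the same terms. ∎

## 5. Proofs of Theorems 2.4 and 2.1

*Proof of Theorem 2.4.* The hypotheses imply (2.1), so all block sizes are regular. The pair $(M_r,\max(M_r,N_r))$ is also regular, and its value of $\lambda$ is $\rho_r$. Deleting columns from the slices of $\mathcal D$ preserves $\operatorname{Hom}(\mathcal D,\mathcal Q)=0$, because $\mathbf Y$ can be padded with zero rows. Lemma 4.3 therefore gives $\operatorname{Hom}(\mathcal D_r,\mathcal T^{(r)})=0$.

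By the hypotheses, it gives the same conclusion when any group $s\ne r$ of $\mathcal T^{(r)}$ is enlarged by one row $(\mathbf d_k^{\mathrm T}\mathbf B_s^{\mathrm T}\mathbf C_r)_k$, with generic $\mathbf d_k\in\mathbb C^{N_s}$.

Apply Lemma 4.6 and take $\mathbf A=\mathbf I$. Consider a second decomposition, marked by tildes. We may assume that its cores $\widetilde{\mathcal D}_t$ are stable and that $\operatorname{Hom}(\widetilde{\mathcal D}_t,\widetilde{\mathcal T}^{(t)})=0$ for all $t$.

1\. *The two families of projectors commute.* Let $\mathbf X\in\mathfrak A$, $r\ne s$, and $\mathbf u\in\mathbb C^{M_s}$. Since $(\mathbf u\mathbf d_k^{\mathrm T}\mathbf B_s^{\mathrm T})\in W_s$, Lemma 4.2 gives $\mathbf X'$ and $\mathbf Y'$ with

$$\mathbf X'\mathbf T_k^{(r)}-(\mathbf X_{rs}\mathbf u)\,\mathbf d_k^{\mathrm T}\mathbf B_s^{\mathrm T}\mathbf C_r=\mathbf D_{r,k}\mathbf Y',\qquad k=1,\dots,K.$$

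These are the equations defining $\operatorname{Hom}$ for the enlarged tensor, so $\mathbf X_{rs}\mathbf u=\mathbf 0$. Thus every element of $\mathfrak A$ is block diagonal. In particular, each $\widetilde{\boldsymbol\Pi}_t$ commutes with each $\boldsymbol\Pi_r$.

2\. *Two inequalities.* Let $U_r$ and $V_r$ be the row spaces of $\boldsymbol\Pi_r$ and $\mathbf B_r^{\mathrm T}$, so that $U_r\mathbf T_k\subseteq V_r$. Fix $t$, and let $\widetilde U$ and $\widetilde V$ be the corresponding spaces for term $t$ of the second decomposition. Put

$$a_r=\dim(\widetilde U\cap U_r),\qquad b_r=\dim(\widetilde V\cap V_r),\qquad c_r=N_r-b_r,\qquad L=J-N_t .$$

Step 1 gives $\sum a_r=M_t$. Suppose, for a contradiction, that $a_r<M_t$ for all $r$.

The slices of $\mathcal T$, viewed as maps $\widetilde U\to\widetilde V$, represent the stable tensor $\widetilde{\mathcal D}_t$. They send $\widetilde U\cap U_r$ into $\widetilde V\cap V_r$. Hence

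$$b_r\ge a_rN_t/M_t,\quad\text{with strict inequality if }a_r>0.\tag{5.1}$$

The induced maps $\mathbb C^{\bar M}/\widetilde U\to\mathbb C^J/\widetilde V$ represent $\widetilde{\mathcal T}^{(t)}$. Restricting them to the images of $U_r$ and $V_r$ gives a tensor $\mathcal Q$ of size $(M_r-a_r)\times c_r\times K$. The space $\operatorname{Hom}(\widetilde{\mathcal D}_t,\mathcal Q)$ embeds in $\operatorname{Hom}(\widetilde{\mathcal D}_t,\widetilde{\mathcal T}^{(t)})=0$. We also have $c_r\le L$ and $M_r-a_r\le\bar M-M_t<\lambda_tL$. By (4.1),

$$M_r-a_r\le\lambda_tc_r,\quad\text{with strict inequality if }c_r=L.\tag{5.2}$$

3\. *A dimension count.* Consider all choices of factors $(\mathcal D_r,\mathbf B_r)_r$ together with subspaces $U'_r\subseteq\mathbb C^{M_r}$, $V'_r\subseteq\mathbb C^{N_r}$, and $V'\subseteq\mathbb C^J$, of dimensions $a_r$, $b_r$, and $N_t$, such that

$$U'_r\mathbf D_{r,k}\subseteq V'_r,\qquad V'_r\mathbf B_r^{\mathrm T}\subseteq V'\qquad\text{for all }r,k.$$

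For fixed subspaces, these are $\sum_r(Ka_rc_r+b_rL)$ independent linear conditions on the factors. The dimension of this set, minus the number of entries of the factors, is therefore

$$\Delta=N_tL+\sum_r\big[a_r(M_r-a_r)+b_rc_r-Ka_rc_r-b_rL\big].$$

Our factors admit such subspaces: take $U'_r=\widetilde U\cap U_r$ and $V'=\widetilde V$, and let $V'_r$ be the preimage of $\widetilde V$ under $\mathbf B_r^{\mathrm T}$. The factors are generic, and there are only finitely many possible values of $t$ and $(a_r,b_r)_r$. It follows that $\Delta\ge0$.

On the other hand, using $\sum a_r=M_t$ and $K=\lambda_t+N_t/M_t$, we can write

$$\Delta=\sum_r\Big[a_r(M_r-a_r-\lambda_tc_r)-\Big(b_r-\frac{N_t}{M_t}a_r\Big)(L-c_r)\Big].$$

Every summand is nonpositive by (5.1) and (5.2). A summand with $a_r>0$ is negative: by (5.1) if $c_r<L$, and by (5.2) if $c_r=L$. Thus $\Delta<0$, a contradiction.

We conclude that the row space of each $\widetilde{\boldsymbol\Pi}_t$ lies in a single $U_r$. Both families of row spaces are direct sum decompositions of $\mathbb C^{\bar M}$ into $R$ nonzero subspaces, so they coincide up to order. Hence the projectors coincide, and so do the terms. ∎

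*Proof of Theorem 2.1.* If $K<K_0$, apply Lemma 4.5. Let $K>K_0$. Since $K_0\ge2$, we have $K\ge3$. Moreover, (2.1) and (2.2) hold with $\lambda_r-1$ in place of $\lambda_r$.

Suppose that positive integers $a$ and $b$ satisfy $a\le(\lambda_r-1)b$. Then $a+1\le\lambda_rb$. Also $a<(K-1)b$, so $a+1\le(K-1)b$. Hence $a+1\le\rho_rb$. Taking $(a,b)=(M_s,N_s)$ and $(a,b)=(\bar M-M_r,J-N_r)$ gives the hypotheses of Theorem 2.4. ∎

## 6. Conclusion

When one factor matrix has full column rank, generic uniqueness of the ML rank-$(M_r,N_r,\cdot)$ decomposition is governed by (2.1) and (2.2). These conditions are necessary, and one additional slice makes them sufficient for all block sizes.

At $K=K_0$, Theorem 2.2 decides every case with $J\ge\sum N_r$. For $K\ge3$, Theorem 2.3 decides all but one value of $J$ for the block sizes it covers. We do not classify the remaining cases with $K=K_0$. For $J<\sum N_r$ our proofs establish uniqueness but do not provide an algorithm.
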